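# NEAR-OPTIMAL RADIUS–SAMPLE TRADE-OFFS FOR TASK-BLIND SMOOTHING VIA ERROR-EXPONENT COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certifying a harmful-content detector by fixed-rate masking takes a number of samples exponential in the radius. Randomizing the corruption rate makes this number polynomial when every sample is flagged and the threshold is small. We ask how much a better mechanism can gain when benign prompts must also be accepted. We consider all task-blind mechanisms, which must work however a padded prompt is permuted and its tokens are relabeled. Suppose such a mechanism certifies $r$ substitutions through an overlap bound at sampling budget $N$, and its total error is at most half that overlap, even when benign prompts contain random typos. We prove that fixed-rate masking then certifies $\Omega(r/\log\log N)-O(\log N)$ substitutions on the same task at the same budget. The constants are independent of the task, prompt length, and vocabulary. The main tool is a comparison of error exponents between arbitrarily correlated noise and uniformly sampled tokens. Its constant-error version also determines, up to constants, the one-way communication complexity of every partial Boolean function evaluated on hidden, masked coordinates.

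## 1 INTRODUCTION

Randomized smoothing (RS) certifies a detector by averaging its decisions over corrupted copies of an input (Cohen et al., 2019). For large language models, the resulting guarantees usually cover only a few tokens (Chen et al., 2025). Masking each token with probability $\mu$ hides $r$ substitutions with probability $\mu^r$, and certification needs roughly the reciprocal number of samples.

Anonymous (2027) draws the corruption rate from a Beta distribution, so that this probability decays polynomially. That analysis compares mechanisms at equal vote counts. However, the samples that hide many substitutions also hide much of the prompt, and a detector that flags all of them may flag benign prompts too. The underlying design question therefore remains: for a given task and sampling budget, what is the largest radius that an accurate defense can certify?

We answer this question up to a factor of $O(\log\log N)$ for overlap certificates, task-blind mechanisms, and radii above $\log N$. Accuracy includes tolerance to random typos in benign prompts. Under these conditions, the answer is given by masking at one well-chosen rate. Competing mechanisms may randomize or hide their rate, correlate all positions, hash tokens, or emit something other than text.

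The difficulty is that certification with $N$ samples depends on errors as small as $1/N$. Comparing mechanisms at constant error loses a factor of $\log N$, which can be the entire benefit of a larger budget. We therefore compare error exponents, without assuming any product structure in the noise or the prompts.

Our contributions are as follows. We first compare a randomly permuted and relabeled channel with random tokens, at constant error and at exponentially small error (Theorems 1 and 2). We then derive the matched-budget bound (Theorem 3) and an exponential sampling requirement for the same class of defenses (Corollary 4). Finally, we work out a task whose masking radius grows as $\sqrt{n\log N}$, and obtain a lifting theorem for one-way communication (Theorem 6).

## 2 Preliminaries and Related Work

### 2.1 Related Work

Discrete smoothing has been developed for substitution (Lee et al., 2019), masking (Levine & Feizi, 2020), and deletion (Huang et al., 2023). Chen et al. (2025) give tight certificates for fixed token kernels, and Anonymous (2027) treats their rate mixtures. Known limits of RS relate the radius to the magnitude or variance of the noise (Blum et al., 2020; Kumar et al., 2020), or to the separation of distant inputs (Yang et al., 2020). Our comparison holds separately for each task and budget.

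For memoryless noise, comparison with erasure channels is well understood and relies on tensorization (Samorodnitsky, 2016; Polyanskiy & Wu, 2020). For correlated noise, we instead combine Lindeberg's replacement method with the idea behind the pinning lemma: revealing a random number of coordinates weakens posterior correlations (Montanari, 2008; Raghavendra & Tan, 2012). Appendix C uses the level-set representation from correlated sampling (Holenstein, 2009) and a discrete form of the reverse local log-Sobolev inequality (Bakry et al., 2014). Our communication problem generalizes hidden matching and its variants (Gavinsky et al., 2007; Verbin & Yu, 2011; Doriguello & Montanaro, 2020).

### 2.2 Problem Setup

A *task* consists of disjoint nonempty sets $\mathcal X_1,\mathcal X_0\subseteq\mathcal V^n$ of harmful and benign prompts over a finite vocabulary. A prompt $x$ occupies a window $\bar x\in\mathcal V^{2n}$ whose second half is fixed padding. A *scrambling* $g=(\pi,\sigma)$ acts by

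$$(gu)_i=\sigma_i(u_{\pi(i)}),$$

where $\pi$ permutes positions and each $\sigma_i$ permutes the vocabulary. These maps are the symmetries of the substitution threat model. *Typos at rate at most $t$* independently replace each position $j$ by a uniform token with some probability $t_j\le t$.

A *mechanism* assigns to each window $u$ a distribution $K_u$ on a finite output set. A detector $f$ maps outputs to $[0,1]$, and $p(u)=\mathbb E_{K_u}f$ is its flag probability.

**Definition (task-blind defense).** A mechanism is an $(r,\omega)$-*defense* with error $\varepsilon\le\omega/2$, where $0<\omega\le1$, if the following hold.

1. Windows $u,u'$ differing in at most $r$ positions have overlap $\sum_z\min\{K_u(z),K_{u'}(z)\}\ge\omega$.
2. For each scrambling $g$ there is a detector $f_g$ such that, for all $x\in\mathcal X_1$ and $y\in\mathcal X_0$, its miss probability on $g\bar x$ plus its flag probability on $g\bar y$ is at most $\varepsilon$. This remains true when $g\bar y$ has typos at rate at most $r/(2n)$.

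Condition 1 gives the certificate $p(u')\ge p(u)-1+\omega$. Condition 2 places the certified score at least $\omega/2$ above the benign score, so a threshold separates them. It also forces $r<n$. At fixed confidence, using this certificate takes $\Theta(1/\omega)$ samples. We therefore say that the defense has *budget* $N$ if $\omega\ge1/N$.

Let $r_{\rm opt}(N)$ be the largest radius of a defense with budget $N$, and let $r_{\rm mask}(N)$ be the largest attained by masking at a fixed rate $\mu\in[0,1]$. Both allow arbitrary detectors.

Masking and uniform substitution with any rate distribution commute with scrambling. For them, it suffices to check Condition 2 for the identity. Purification is part of the detector. Deletion with its joint-removal certificate is covered because deleted text is a function of masked text.

The definition also covers knapsack certificates with small enough error. Suppose $K_u(E)\ge1-\zeta$ implies $K_{u'}(E)\ge\tau$ for every event $E$. Taking $E=\{K_u>K_{u'}\}$ shows that the overlap is at least $\min\{\zeta,\tau\}$, which can serve as $\omega$.

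By *$m$ random tokens* we mean $m$ uniformly chosen distinct positions together with their values. Let $m_\star\le n$ be the least $m$ for which some test on $m$ random tokens has worst-case miss probability plus worst-case false-flag probability at most $1/10$. Logarithms are natural, and $c,C>0$ denote universal constants that may change between occurrences.

## 3 Our Results

### 3.1 Comparison with Random Tokens

A *channel* is a family $F_z(u)\ge0$ satisfying $\int\mathbb E_uF_z(u)\,dz=1$, where $u$ is a uniform string and $dz$ is a $\sigma$-finite measure. It defines a joint law of $(U,Z)$. A mechanism gives the channel $F_z(u)=K_u(z)$. Writing $u^{i\to v}$ for $u$ with token $i$ replaced by a uniform token $v$, define the local influences

$$h_i(z,u)=\mathbb E_v\Big(1-\sqrt{F_z(u^{i\to v})/F_z(u)}\Big)_+^2,\qquad H=\sum_ih_i(Z,U).\tag{1}$$

For masking, $H$ is $1-1/|\mathcal V|$ times the number of retained tokens.

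In the *scrambled experiment* on input $x$, an observer receives $(g,z)$ with density $F_z(gx)$, relative to uniform $g$. For a mechanism, this means observing its output on a known random copy of the task. For a bit $B$, let $\operatorname{mmse}(B\mid O)=\mathbb E\operatorname{Var}(B\mid O)$.

**Theorem 1** (Comparison at constant error)**.** *For every channel on $\mathcal V^n$, every joint law of a prompt $X$ and a bit $B$, and $1\le M\le n$, the scrambled experiment on $X$ satisfies*

$$\operatorname{mmse}(B\mid M\text{ random tokens})\le\operatorname{mmse}(B\mid g,Z)+\frac{1600\,\mathbb EH}{M}.\tag{2}$$

To measure small errors, we use the affinity $\int\sqrt{p_0p_1}$ of two densities. Their optimal total testing error $e_\star=\int\min(p_0,p_1)$ satisfies

$$e_\star\le\int\sqrt{p_0p_1}\le\sqrt{2e_\star}.\tag{3}$$

For laws $P_0,P_1$ on $\mathcal V^n$, let $\beta(M)$ be the affinity of $M$ random tokens. Let $\beta_F$ be the affinity of the scrambled experiment on the padded prompt.

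**Theorem 2** (Comparison of error exponents)**.** *Let $F$ be a channel on $\mathcal V^{2n}$ with $\mathbb Ee^{sH}\le e^\ell$, where $0<s\le1$. For all laws $P_0,P_1$ and integers $k\ge1$ and $M$ with $C(\ell+k)/s\le M\le n$,*

$$\beta(M)\ge e^{-k}\quad\Longrightarrow\quad\beta_F\ge e^{-5k}.\tag{4}$$

*Proof sketch.* We replace the channel's input coordinates, one at a time, by known values, while revealing some prompt tokens. The losses from one replacement, summed over the number of revealed tokens, are bounded by that coordinate's influence. Randomizing this number gives Equation 2. For Equation 4, we work in $k$ blocks. Before each block, we reweight the experiment to make both labels equally likely at every observation. The additive bound for the reweighted experiment then loses only a constant factor in affinity. Appendix B gives the full proofs. □

### 3.2 Certified Radius at a Matched Sampling Budget

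**Theorem 3** (Radius–sample trade-off)**.** *For every task and every $N\ge16$, task-blind defenses as defined in Section 2.2 satisfy*

$$r_{\rm mask}(N)\le r_{\rm opt}(N)\le C\,\big(r_{\rm mask}(N)+\log N\big)\log\log N.\tag{5}$$

*An $(r,\omega)$-defense with budget $N$ and error at most $\omega^2/2$ satisfies $r\le C(r_{\rm mask}(N)+\log N)$.*

*Proof sketch.* Overlap alone does not bound influence, since a mechanism may append a short hash of its entire input. We therefore smooth the mechanism and retain the mass shared by two noisy copies. Among $O(\log\log N)$ smoothing levels, one has an influence bound proportional to its error exponent. Theorem 2 transfers this exponent to random tokens. Appendix C gives the full proof. □

### 3.3 Theoretical Limits of Rate Randomization

**Corollary 4** (Exponential sampling requirement)**.** *For every task and $N\ge16$, a task-blind defense with radius $r$ and budget $N$ satisfies*

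$$N\ge\exp(c\,r\,m_\star/n).\tag{6}$$

The proof is in Appendix C.2. Beta masking has an overlap that is polynomially small in $r$. Once $r$ exceeds the bound in Equation 5 or 6, no detector can keep its error below half that overlap. The certificate remains valid in that range, but Condition 2 fails.

## 4 Applications

### 4.1 A Task with Intermediate Growth

Split the prompt into $n/2$ adjacent pairs. Call it harmful if every pair has equal tokens, and benign if none does.

**Proposition 5.** *For large even $n$ and $16\le N\le e^n$, this task has $r_{\rm mask}(N)=\Theta(\sqrt{n\log N})$. Consequently,*

$$c\sqrt{n\log N}\le r_{\rm opt}(N)\le C\sqrt{n\log N}\,\log\log N.$$

*Proof.* Let $q=1-\mu$. The budget forces $qr\le\log N$. For the upper bound we may assume $r\ge2\log N$, so $q\le1/2$. The uniform laws on the two classes are indistinguishable unless a whole pair is retained. The error is therefore at least $(1-q^2)^{n/2}\ge e^{-nq^2}$. It must be at most $e^{-qr}/2$, so $r<nq\le n\log N/r$.

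Conversely, take $q=\min\{1/2,2\sqrt{\log N/n}\}$ and $r=\lfloor nq/100\rfloor$, and vote over the retained pairs. A pair contains a typo with probability at most $1/50$, so a Chernoff bound gives total error at most $2e^{-nq^2/4}$. The overlap is at least $e^{-nq^2/50}$, which exceeds both $1/N$ and twice this error. Theorem 3 gives the last assertion. □

Here $m_\star=\Theta(\sqrt n)$, so Corollary 4 alone gives only $O(\sqrt n\log N)$. The example also shows why task-blindness is needed. A mechanism that knows the pairing can reveal one random pair and certify radius $\Omega(n)$ at constant budget.

### 4.2 One-Way Communication

View a nonconstant partial Boolean function $\varphi$ on $\{0,1\}^n$ as a task. In the problem $\mathrm{Hidden}(\varphi)$, Alice holds $u\in\{0,1\}^{2n}$. Bob holds distinct indices $j_1,\dots,j_n$ and a mask $a\in\{0,1\}^n$. He must compute $\varphi(u_{j_1}\oplus a_1,\dots,u_{j_n}\oplus a_n)$, which is promised to be defined.

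**Theorem 6** (Lifting)**.** *The public-coin one-way communication complexity of $\mathrm{Hidden}(\varphi)$ at error $1/3$ is $\Theta(m_\star)$, with universal constants.*

*Proof.* For the upper bound, Alice sends $O(m_\star)$ bits at public random positions.

For the lower bound, take a $k$-bit protocol. Let $u$ be uniform and let $S$ be a uniform $n$-subset of its positions. Define a channel by $U=u_S$ and $Z=(S,\text{coins},\text{message})$. Its scrambled experiment supplies a valid input for Bob. It therefore distinguishes any two priors on the classes with total variation at least $1/3$.

Reveal the bits of $u$ in a public random order. Let $I_j$ be the mutual information between the $j$th bit and the message, given the coins and earlier bits. Since the bits are independent, $I_j$ is nondecreasing, and $\sum_{j\le2n}I_j\le k$. Equation 7 below, together with the bound of squared Hellinger distance by relative entropy, gives $\mathbb EH\le nI_n\le k$. Lemma 9 gives $m_\star=O(k)$. □

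For example, fix a function $f$ of sign-degree $d\ge2$. Let $\varphi$ return the common value of $f$ on consecutive blocks, promised that all these values agree. By linear programming duality, there are laws on $f^{-1}(0)$ and $f^{-1}(1)$ that agree on every set of fewer than $d$ coordinates. Under their products, a sample is uninformative unless it contains $d$ positions from one block. Hence $m_\star=\Omega(n^{1-1/d})$.

If Alice appends the complement of $u$, Bob can implement his mask by choosing positions. Thus the $f$-Boolean Hidden Partition problem needs $\Omega(n^{1-1/d})$ bits when the blocks have constant size and cover a quarter of the positions. This is the classical bound sought by Doriguello & Montanaro (2020), who obtained it with pure high degree in place of sign-degree.

## 5 Conclusion

For task-blind overlap certificates with typo-tolerant accuracy, fixed-rate masking nearly attains the optimal radius on every task and at every budget. Within this certification framework, substantially larger radii require mechanisms that use word order or token identity.

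We do not know whether the factor $\log\log N$ or the additive $\log N$ in Theorem 3 is necessary. Our results do not cover certificates whose errors exceed half the overlap. They also place no computational limits on detectors, and the constants are not optimized.

# A NOTATION

Symbols not listed here are local to their proofs.

| Symbol | Meaning |
|---|---|
| $r,\omega,\varepsilon,N$ | Radius, overlap, total error, and budget. |
| $g=(\pi,\sigma)$ | Position permutation and token relabelings. |
| $F,h_i,H$ | Channel, local influences, and their sum. |
| $\beta(M),\beta_F$ | Affinities of random tokens and of the scrambled experiment. |
| $m_\star$ | Number of random tokens needed for total error $1/10$. |

# B CHANNEL COMPARISON AND PROOFS OF THEOREMS 1 AND 2

### B.1 Replacing Coordinates by Known Values

Theorem 2 needs a version of Theorem 1 in which the noise may depend on a hidden state. Let $(\xi,Z,U)$ have any joint law with $U\in\mathcal V^n$. Let $B\in\{0,1\}$ and $X\in\mathcal V^n$ be functions of $(\xi,Z)$. Let $\rho^{(i)}$ be the density of $U_i$ given $(\xi,Z,U_{-i})$, relative to the uniform law, and set

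$$D_i=\mathbb E\,\mathbb E_y\big(\sqrt{\rho^{(i)}(y)}-1\big)^2,\qquad D=\sum_iD_i.$$

For a density $\rho$ with $a=\mathbb E_y\sqrt{\rho(y)}\le1$, we have $1-a^2\le2(1-a)\le2(1-a^2)$. Therefore

$$\tfrac12\mathcal D_i\le D_i\le\mathcal D_i,\qquad\text{where}\quad\mathcal D_i=\mathbb E\,\mathbb E_{y,y'}\big(\sqrt{\rho^{(i)}(y)}-\sqrt{\rho^{(i)}(y')}\big)^2.\tag{7}$$

When $(U,Z)$ follows a channel independently of $\xi$, symmetry in $y,y'$ gives $\mathcal D_i=2\mathbb Eh_i$.

Draw $\pi$ uniformly and independently. Then draw each $\sigma_l$ uniformly subject to $\sigma_l(X_{\pi(l)})=U_l$. For $0\le m\le i\le n$, let $R(i,m)$ be the mmse of $B$ given

$$Z,\qquad(U_l)_{l\le i},\qquad(\pi(l),\sigma_l)_{l>i},\qquad(\pi(l),X_{\pi(l)})_{l\le m}.\tag{8}$$

**Proposition 7.** *For $1\le M\le n$, we have $R(n,M)\le R(0,0)+800D/M$.*

Theorem 1 follows by taking $\xi=(X,B)$ independent of $(U,Z)$. Indeed, $R(0,0)$ then describes the scrambled experiment, $R(n,M)$ describes $M$ random tokens, and $D\le2\mathbb EH$.

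*Proof.* For $m<i$, put $\delta(i,m)=(R(i,m)-R(i-1,m))_+$. The main step is the bound

$$\sum_{m=0}^{i-1}\delta(i,m)\le400D_i.\tag{9}$$

*Martingales.* Fix $i$, and write $Y=U_i$ and $\rho=\rho^{(i)}(Y)$. Let $\mathcal F_m$ be generated by the observations in Equation 8 other than $Y$. Let $\mathbb P_0$ be the law under which $Y$ is uniform and independent of $(\xi,Z,U_{-i},\pi,\sigma_{>i})$. The true law has density $\rho$ relative to $\mathbb P_0$. Define

$$b_m=\mathbb E[B\mid\mathcal F_m],\qquad t_m=\mathbb E[B\mid\mathcal F_m,Y],\qquad\rho_m=\mathbb E_0[\rho\mid\mathcal F_m,Y].$$

Where $\rho_m=0$, set $t_m=0$. In the filtration generated by $(\mathcal F_m,Y)$, the process $t_m$ is a martingale under $\mathbb P$, while $b_m$ and $\rho_m$ are martingales under $\mathbb P_0$. We write $\Delta$ for the increment from $m$ to $m+1$.

Let $T$ be the first $m\le i$ with $\rho_m\notin[1/2,2]$, or $\infty$ if there is none. The function $(\sqrt x-1)^2$ is convex and is at least $\max(1,x)/12$ outside this interval. Conditional Jensen at time $T$ gives

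$$\mathbb P_0(T<\infty)\le12D_i,\qquad\mathbb P(T<\infty)\le12D_i.\tag{10}$$

*The loss from one replacement.* Fix $m<i$, and put $j=\pi(m+1)$ and $v=X_j$. The position $j$ is independent of $(\xi,U)$ given $\mathcal F_m$, and it can be exchanged with $\pi(i)$. Thus $R(i-1,m)$ is the risk of $\phi=\mathbb E[B\mid\mathcal F_m,j,\sigma]$, where $\sigma$ is uniform subject to $\sigma(v)=Y$. Under $\mathbb P_0$, the permutation $\sigma$ is uniform and independent of $\mathcal F_{m+1}$.

Given $(\mathcal F_{m+1},Y)$, the permutation $\sigma$ says nothing more about $B$. Orthogonality of conditional expectations therefore gives

$$R(i,m)-R(i-1,m)=\mathbb E_0[\rho_{m+1}(\Delta t)^2]-\mathbb E_0[\rho_{m+1}(t_{m+1}-\phi)^2].$$

Suppose $\lambda$ vanishes where $\rho_{m+1}=0$ and satisfies $\mathbb E_0[\lambda\phi]=\mathbb E_0[\lambda t_m]=0$. Apply $\rho_{m+1}a^2\ge2\lambda a-\lambda^2/\rho_{m+1}$ with $a=t_{m+1}-\phi$. With the convention $0/0=0$, this yields

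$$\delta(i,m)\le\mathbb E_0\frac{(\rho_{m+1}\Delta t-\lambda)^2}{\rho_{m+1}}.\tag{11}$$

*The multiplier.* Condition on $(\mathcal F_m,j)$ and work under $\mathbb P_0$. Then $\Delta b=e(v)$ for a function $e$ of mean zero. Call a token $y$ *good for $v$* if $T>m+1$ when $(X_j,Y)=(v,y)$. Let $v'$ be an independent copy of $v$. Let $E$ be the event that both $\sigma(v)$ and $\sigma(v')$ are good for both $v$ and $v'$. Set

$$\lambda=\mathbb E_{v'}\big[\mathbf 1_E\,(e(v)-e(v'))\big].$$

This vanishes when $T\le m+1$. Exchanging $v$ and $v'$ gives $\mathbb E_0[\lambda\phi]=0$. For fixed $v,v'$, the pair $(\sigma(v),\sigma(v'))$ is exchangeable. Viewing $t_m$ as a function of $Y$, it follows that $\mathbb E_\sigma[\mathbf 1_E\,t_m(\sigma(v))]$ is symmetric in $v,v'$. Hence $\mathbb E_0[\lambda t_m]=0$ as well.

Since $\rho_{m+1}\ge1/2$ when $T>m+1$, Equation 11 gives $\delta(i,m)\le\mathrm I_m+4\,\mathrm{II}_m+4\,\mathrm{III}_m$, where

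$$\mathrm I_m=\mathbb E[\mathbf 1_{T\le m+1}(\Delta t)^2],\qquad\mathrm{II}_m=\mathbb E_0[\mathbf 1_{T>m+1}(\rho_{m+1}\Delta t-\Delta b)^2],\qquad\mathrm{III}_m=\mathbb E_0(\Delta b-\lambda)^2.$$

*The first term.* The squared increment into time $T$ is at most $1$. The later squared increments have conditional expected sum at most $1/4$. By Equation 10, $\sum_m\mathrm I_m\le15D_i$.

*The second term.* Define the $\mathbb P_0$-martingales

$$q^1_m=\rho_mt_m-b_m,\qquad q^0_m=\rho_m(1-t_m)-(1-b_m).$$

They are the conditional expectations of $B(\rho-1)$ and $(1-B)(\rho-1)$, and

$$\rho_{m+1}\Delta t-\Delta b=(1-t_m)\Delta q^1-t_m\Delta q^0.$$

When $T>m+1$, both martingales lie in $[-2,2]$ at times $m$ and $m+1$. Let $\Psi(x)=x^2$ on that interval and $\Psi(x)=4|x|-4$ outside it. For either martingale, the remainder $\Psi(q_{m+1})-\Psi(q_m)-\Psi'(q_m)\Delta q$ is nonnegative, and it equals $(\Delta q)^2$ when $T>m+1$. Telescoping and Jensen's inequality give

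$$\sum_m\mathrm{II}_m\le\mathbb E_0\Psi(\rho-1)\le8D_i.$$

The last step uses $\Psi(x-1)\le8(\sqrt x-1)^2$. For $0\le x\le3$ this follows from $(\sqrt x+1)^2\le8$. For $x>3$ it is equivalent to $(\sqrt x-2)^2\ge0$.

*The third term.* We have $\Delta b-\lambda=\mathbb E_{v'}[\mathbf 1_{E^c}(e(v)-e(v'))]$. Let $\nu(v)$ be the fraction of tokens that are not good for $v$. Then $\mathbb P_\sigma(E^c)\le2\nu(v)+2\nu(v')$. Jensen's inequality and symmetry give

$$\mathrm{III}_m\le4\,\mathbb E_0[\nu(v)(e(v)-e(v'))^2]=4\,\mathbb E_0\Big[\mathbf 1_{T\le m+1}\big((\Delta b)^2+\mathbb E_0[(\Delta b)^2\mid\mathcal F_m,j]\big)\Big].$$

Inside the last expectation, the step into $T$ contributes at most $5/4$. The later steps have conditional expected sum at most $1/2$. Hence $\sum_m\mathrm{III}_m\le84D_i$. Since $15+4\cdot8+4\cdot84\le400$, Equation 9 follows.

*Combining the replacements.* Relabel the coordinates of $U$ so that $D_1\le\dots\le D_n$. This changes neither $R(0,0)$ nor $R(n,M)$. The risk $R(i,m)$ is nonincreasing in $m$. Revealing $X_{\pi(i)}$ also shows that $R(i,i)\le R(i-1,i-1)$.

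Draw $\theta$ uniformly from $(0,1]$ and set $m_i=\min\{i,\lceil\theta M\sqrt{i/n}\rceil\}$. This sequence is nondecreasing, with $m_0=0$ and $m_n\le M$. The two monotonicity properties give

$$R(i,m_i)\le R(i-1,m_{i-1})+\mathbf 1_{m_i<i}\,\delta(i,m_i).$$

Each $m<i$ satisfies $\mathbb P(m_i=m)\le\sqrt{n/i}/M$. Summing, averaging, and applying Chebyshev's sum inequality, we obtain

$$R(n,M)-R(0,0)\le\frac{400}M\sum_i\sqrt{n/i}\,D_i\le\frac{400D}{Mn}\sum_i\sqrt{n/i}\le\frac{800D}M.\qquad\square$$

### B.2 Replacing One Block at Small Error

Fix $F,P_0,P_1,k$ as in Theorem 2, so that $k\le n$. Apply a uniform permutation to the channel's $2n$ input coordinates and include it in the output. This changes neither $\beta_F$ nor the law of $H$. The channel is now symmetric in its coordinates, so we may assign the padding to the last $n$ of them.

For $0\le m\le i\le n$, define an experiment $\mathcal E(i,m)$ on $x\sim P_B$, using a uniform $\pi\in S_n$.

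- Coordinates $1,\dots,i$ and $n+1,\dots,2n$ are *known*. Their values $u_l$ are observed.
- Each other coordinate has $u_l=\sigma_l(x_{\pi(l)})$, and $(\pi(l),\sigma_l)$ is observed.
- The observer also receives $z$ and $(\pi(l),x_{\pi(l)})_{l\le m}$.

The joint density is $F_z(u)$, relative to uniform known values and permutations. Under either class, $(u,z)$ therefore has the law defined by $F$.

Let $\beta(i,m)$ be the affinity of this experiment. Then $\beta(0,0)=\beta_F$ and $\beta(n,m)=\beta(m)$. Revealing tokens cannot increase affinity. Thus $\beta(i,m)$ is nonincreasing in $m$, and $\beta(i,i)\le\beta_F$.

**Lemma 8.** *Let $d\ge1$ be an integer with $m+d\le i$, and put $i'=\max\{m,i-\lceil n/k\rceil\}$. Suppose*

$$\beta(i,m)\ge e^{-L},\qquad\beta(i,m+d)\ge e^{-1}\beta(i,m),\qquad d\ge\frac{C(\ell+L)}{sk}.$$

*Then $\beta(i',m)\ge e^{-4}\beta(i,m)$.*

*Proof.* Call $\{i'+1,\dots,i\}$ the block. If $i-i'\le d$, revealing its tokens gives $\beta(i',m)\ge\beta(i,m+d)$, which suffices. Assume $i-i'>d$.

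*A balanced experiment.* Let $f_B(x,o)$ be the class-$B$ density of the prompt and observation in $\mathcal E(i,m)$. Put

$$p_B(o)=\sum_xf_B(x,o),\qquad w=\sqrt{p_0p_1},\qquad\Lambda=\log(p_1/p_0),\qquad\beta=\beta(i,m).$$

Let $\chi(a)=\cos(\pi a/2)\mathbf 1_{|a|\le1}$, so that $\int\chi^2=1$. Take $B$ to be a fair bit. Given $B$, let $(x,o,\kappa)$, with $\kappa\in\mathbb R$, have density

$$\frac{w(o)}\beta\cdot\frac{f_B(x,o)}{p_B(o)}\cdot\chi(\kappa-\Lambda(o))^2.\tag{12}$$

The density is zero where $w=0$. Write $\widetilde{\mathbb E}_B$ for the corresponding expectation.

The law of $(x,o)$ has density $w/(\beta p_B)$ relative to its original law. The marginal of $o$ is $w/\beta$ in both classes. The two relative entropies therefore sum to $2\log(1/\beta)\le2L$. The variational formula for relative entropy gives

$$\widetilde{\mathbb E}_0H+\widetilde{\mathbb E}_1H\le2(\ell+L)/s.$$

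At least $n$ coordinates are known, and the balanced law is symmetric in them. The block contains at most $2n/k$ of them. Hence

$$\sum_{l\in\text{block}}\big(\widetilde{\mathbb E}_0h_l+\widetilde{\mathbb E}_1h_l\big)\le\frac{4(\ell+L)}{sk}.\tag{13}$$

*Influence after balancing.* Let $o,o'$ differ only in a known coordinate $l$, and use primes for values at $o'$. Where $w>0$, define

$$\eta=\sum_{B}\frac1{p_B}\sum_x\big(\sqrt{f_B}-\sqrt{f_B'}\big)_+^2.$$

Define $\eta'$ by exchanging $o$ and $o'$, and read $w\eta$ as zero when $w=0$. Let $\Gamma_B=\sqrt w\,\sqrt{f_B/p_B}\,\chi(\cdot-\Lambda)$, a vector in $L^2(x,\kappa)$. We claim that

$$\|\Gamma_B-\Gamma_B'\|^2\le C(w\eta+w'\eta').\tag{14}$$

By symmetry, assume $w\ge w'$ and $w>0$. Put $\alpha_B=\sqrt{p_B'/p_B}$ and $\alpha=\min(\alpha_0,\alpha_1)$. Then $\alpha^2\le\alpha_0\alpha_1=w'/w\le1$. The triangle inequality gives $1-\alpha\le\sqrt\eta$, so $\sqrt w-\sqrt{w'}\le\sqrt{w\eta}$. This settles the case $w'=0$.

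Otherwise both $\alpha_B$ lie in $[\alpha,1/\alpha]$, so $|\Lambda-\Lambda'|\le4\log(1/\alpha)$. Thus

$$\|\chi(\cdot-\Lambda)-\chi(\cdot-\Lambda')\|\le2\min\{1,|\Lambda-\Lambda'|\}\le16(1-\alpha)\le16\sqrt\eta.$$

Normalizing two vectors also gives

$$\big\|\sqrt{f_B/p_B}-\sqrt{f_B'/p_B'}\big\|\le\frac{2\|\sqrt{f_B}-\sqrt{f_B'}\|}{\max(\sqrt{p_B},\sqrt{p_B'})}\le2\sqrt{\eta+\eta'}.$$

Therefore $\|\Gamma_B-\Gamma_B'\|\le\sqrt{w\eta}+\sqrt{w'}\,(16\sqrt\eta+2\sqrt{\eta+\eta'})$, which proves Equation 14.

*Applying Proposition 7.* Use the balanced law with $\xi=(B,x)$, and let $U$ be the known values in the block. Let $S$ be a uniform $(i-i')$-subset of the prompt positions not named in $o$, and let $X=x_S$. Let $Z$ consist of $S$, $\kappa$, and the rest of $o$.

Averaging $w\eta/\beta$ over the replacement token and integrating over $o$ gives $\widetilde{\mathbb E}_0h_l+\widetilde{\mathbb E}_1h_l$. Equations 7, 13, and 14 then give $D\le C(\ell+L)/(sk)$. A large enough constant in the lemma ensures $800D/d\le1/60$.

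The $d$ tokens sampled from $S$ are uniform among the unnamed positions, and the rest of $S$ is uninformative. By Equation 12, the balanced experiment with these tokens has affinity $\beta(i,m+d)/\beta\ge e^{-1}$. For a fair bit, affinity $A$ implies $A^2/4\le\operatorname{mmse}\le A/4$. Its mmse is therefore at least $1/30$. By Proposition 7, the balanced experiment with the block scrambled has mmse at least $1/60$, and hence affinity at least $1/15$.

*Removing the weights.* That experiment observes $(o^\circ,\kappa)$, where $o^\circ$ is an observation of $\mathcal E(i',m)$. Let $f_B^\circ$ be the joint density in $\mathcal E(i',m)$. Let $o(x)$ be the observation of $\mathcal E(i,m)$ obtained from $o^\circ$ by filling the block with the values $\sigma_l(x_{\pi(l)})$. The class-$B$ density of $(o^\circ,\kappa)$ is

$$\frac1\beta\sum_xf_B^\circ(x,o^\circ)\,\frac w{p_B}(o(x))\,\chi\big(\kappa-\Lambda(o(x))\big)^2.$$

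On the support of $\chi$, we have $w/p_1\le e^{(1-\kappa)/2}$ and $w/p_0\le e^{(1+\kappa)/2}$. Cauchy–Schwarz in $\kappa$ bounds the affinity by $e^{1/2}\beta(i',m)/\beta$. Hence $\beta(i',m)\ge\beta/(15e^{1/2})\ge e^{-4}\beta$. □

### B.3 Proof of Theorem 2

Put $L=5k$ and $d=\lceil C(\ell+5k)/(sk)\rceil$, with the constant of Lemma 8. A large enough constant in the theorem gives $6kd\le M$. Start from $(i,m)=(n,6kd)$, where the affinity is at least $e^{-k}$. While $i>m$, make one of two moves.

1. If $\beta(i,m-d)>e\,\beta(i,m)$, move to $(i,m-d)$.
2. Otherwise, apply Lemma 8 at $(i,m-d)$ and move to $(\max\{m-d,i-\lceil n/k\rceil\},\,m-d)$.

The process ends after at most $k$ moves of the second kind. Each multiplies the affinity by at least $e^{-4}$, so the affinity stays at least $e^{-5k}$, as the lemma requires. Affinity never exceeds one, so there are at most $5k$ moves of the first kind. In particular, $m\ge d$ before every move. At termination $i=m$, and $\beta_F\ge\beta(i,i)\ge e^{-5k}$. □

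# C CERTIFIED RADII AND SAMPLING REQUIREMENTS

### C.1 From Overlap to Bounded Influence

**Lemma 9.** *Suppose a scrambled experiment, on prompts or padded prompts, has total variation at least $0.24$ for all priors on $\mathcal X_0$ and $\mathcal X_1$. Then $m_\star\le C(1+\mathbb EH)$.*

*Proof.* For a fair bit, $\mathrm{TV}^2\le1-4\operatorname{mmse}\le\mathrm{TV}$. Take $M=\lceil C(1+\mathbb EH)\rceil$. We may assume $M\le n$, since $m_\star\le n$. Theorem 1 shows that $M$ random tokens have total variation at least $0.04$ for all priors. In the padded case, $M$ random prompt tokens can simulate $M$ random window tokens.

By the minimax theorem, one test has an acceptance gap of at least $0.04$ between every harmful prompt and every benign prompt. A constant number of independent repetitions gives total error at most $1/10$. These repetitions can be simulated with $\min\{n,CM\}$ distinct tokens. □

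Fix an $(r,\omega)$-defense with $r\ge1$ and error $\varepsilon>0$, and put $t_\star=r/(40n)$. Call $(P_0,P_1)$ *admissible* if $P_1$ is supported on $\mathcal X_1$ and $P_0$ is a mixture of benign prompts with typos at rate at most $r/(4n)$.

**Lemma 10.** *There is a nonincreasing function $\Omega:[0,t_\star]\to[0.9\omega,1]$ with $\Omega(0)=1$ and the following property. For all $0<s\le t\le t_\star$, some channel $F$ on $\mathcal V^{2n}$ satisfies*

$$\mathbb Ee^{sH/288}\le\Omega(t-s)/\Omega(t).\tag{15}$$

*For every admissible pair, its scrambled experiment has total variation at least $0.24$ and affinity $\beta_F\le4(\varepsilon/\Omega(t))^{1/4}$.*

*Proof. The channel.* Let $T_t$ be the self-adjoint Markov semigroup that resamples each coordinate with probability $1-e^{-t}$. For an output $z$ and a level $\theta>0$, put $A=\{u:K_u(z)>\theta\}$. Write $\int dA$ for $\sum_z\int_0^\infty d\theta$, and define

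$$\Omega(t)=\int\mathbb E_u(T_t\mathbf 1_A(u))^2\,dA=\mathbb E\sum_z\min\{K_u(z),K_{u'}(z)\},$$

where $u$ is uniform and $u'\sim T_{2t}(u,\cdot)$. This function is nonincreasing, and $\Omega(0)=1$. For $t\le t_\star$, the expected number of resampled positions is at most $4nt\le r/10$. Markov's inequality gives $\Omega(t)\ge0.9\omega$.

Set $a=T_{t-s}\mathbf 1_A$ and $b=T_sa$. The channel outputs $(z,\theta,\kappa)$, with

$$F_{z,\theta,\kappa}(u)=\frac{b(u)^2}{\Omega(t)}\cdot5e^{-10|\kappa-\log b(u)|},$$

and $F=0$ where $b=0$. Thus $\kappa=\log b(U)+\gamma$, where $\gamma$ is an independent Laplace variable with $\mathbb E|\gamma|=1/10$ and $\mathbb Ee^{\pm\gamma}=100/99$.

*Influence.* Fix $u$ with $b=b(u)>0$, and let $W\sim T_s(u,\cdot)$. Tilt this product law by $a(W)/b$. Its $i$th marginal then has density $a_i/b$, where $a_i(v)=\mathbb E[a(W)\mid W_i=v]$.

By Jensen's inequality, the relative entropy of the tilt is at most $\log(T_s(a^2)(u)/b^2)$. It is at least the sum of the marginal relative entropies, each of which dominates the squared Hellinger distance. The law of $W_i$ is at least $s/2$ times the uniform law. Hence

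$$\log\frac{T_s(a^2)(u)}{b^2}\ge\frac s2\sum_i\mathbb E_v\big(\sqrt{a_i(v)/b}-1\big)^2\ge\frac s2\sum_i\mathbb E_v\big(\sqrt{b(u^{i\to v})/b}-1\big)^2.$$

The second inequality uses convexity and $b(u^{i\to v})=e^{-s}a_i(v)+(1-e^{-s})\mathbb E_{v'}a_i(v')$.

If $\varrho=\sqrt{b(u^{i\to v})/b}$, then $\sqrt{F(u^{i\to v})/F(u)}\ge\min(\varrho,1/\varrho)^{12}\ge1-12|\varrho-1|$. Therefore $h_i\le144\,\mathbb E_v(\varrho-1)^2$ and $e^{sH/288}\le T_s(a^2)/b^2$. Integrating against $F$ proves Equation 15.

*Accuracy.* Let $\eta$ be a random scrambling that fixes positions and, independently with probability $1-e^{-t}$, relabels each coordinate uniformly. Then $\eta u\sim T_t(u,\cdot)$, and $\eta^{-1}$ has the same law as $\eta$. The observer can compute $w=\mathbb E_\eta f_{\eta g}(z)$. For a harmful prompt $x$, since $b\le1$,

$$b(g\bar x)\,\big(b(g\bar x)-w\big)_+\le\mathbb E_\eta\big[\mathbf 1_A(\eta g\bar x)(1-f_{\eta g}(z))\big].$$

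Integrating the right side over $A$ and uniform $g$ gives the defense's miss probability on a uniformly scrambled copy.

For $y\sim P_0$ and an independent copy $\eta'$ of $\eta$,

$$\mathbb E_g\int b(g\bar y)\,w\,dA=\mathbb E_{g,\eta,\eta'}\sum_zK_{\eta'\eta^{-1}g\bar y}(z)\,f_g(z).$$

Averaged over $y$, this is a flag probability under typos at rate at most $r/(4n)+2t\le r/(2n)$. Put $G=w/b$ and $\delta^2=\varepsilon/\Omega(t)\le5/9$. Condition 2 now gives, in the scrambled experiment,

$$\mathbb E[(1-G)_+\mid B=1]+\mathbb E[G\mid B=0]\le\delta^2.\tag{16}$$

The observer knows $G'=we^{-\kappa}=Ge^{-\gamma}$, and $|\min(1,G')-\min(1,G)|\le|\gamma|$. Flagging with probability $\min(1,G')$ therefore has total error at most $5/9+1/5<0.76$. This proves the total variation bound.

Alternatively, flag when $G'\ge\delta$. By Equation 16 and Markov's inequality, the false-flag probability is at most $100\delta/99$. A miss requires $G<1/2$ or $e^\gamma>1/(2\delta)$, so its probability is at most $2\delta^2+200\delta/99$. The total is at most $6\delta$, and Equation 3 gives $\beta_F\le4\sqrt\delta$. □

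### C.2 Proof of Corollary 4

The case $r=0$ is trivial. Otherwise, apply Lemma 10 with $\varepsilon=\omega/2$ and $s=t=t_\star$. Jensen's inequality gives

$$\mathbb EH\le\frac{288}{t_\star}\log\frac N{0.9}\le\frac{Cn\log N}r.$$

Since $r<n$, Lemma 9 gives $m_\star\le Cn\log N/r$. □

### C.3 Proof of Theorem 3

Take a defense with $r\ge1$ and $\omega\ge1/N$. Set $\varepsilon=\omega/2$ for the first assertion and $\varepsilon=\omega^2/2$ for the second. Define

$$J=\left\lceil\log_2\frac{\log(1/\varepsilon)}{\log(0.9\omega/\varepsilon)}\right\rceil,\qquad s=\frac{t_\star}J.$$

Then $J=O(\log\log N)$ in the first case and $J=1$ in the second. Since $r=40Jsn$, it suffices to prove

$$sn\le C\big(r_{\rm mask}(N)+\log N\big).\tag{17}$$

*Choosing the smoothing level.* Let $\ell_j=\log(\Omega(js)/\varepsilon)$ for $0\le j\le J$. These numbers are positive, and $\ell_0\le2^J\ell_J$. Some $j\ge1$ therefore has $\ell_{j-1}\le2\ell_j$. Put $\ell=\ell_j$ and apply Lemma 10 with $t=js$. For all admissible pairs,

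$$\mathbb Ee^{sH/288}\le e^\ell,\qquad\beta_F\le4e^{-\ell/4},\qquad\ell\le\log(2N^2).\tag{18}$$

*From random tokens to masking.* Suppose a test reads $M\le n/4$ random tokens. Retain each window position with probability $q=2M/n$. The detector undoes $g$, ignores the padding, and runs the test on $M$ uniformly chosen retained tokens. It flags if fewer than $M$ remain, which adds at most $e^{-M/4}$ to the total error. The overlap at radius $r'$ is $(1-q)^{r'}\ge\max\{1-qr',e^{-2qr'}\}$.

*Small exponents.* Suppose $\ell\le100$. Then $\mathbb EH\le C/s$, so Lemmas 9 and 10 give $M:=\max\{m_\star,100\}\le C/s$. If $M>n/4$, then $sn\le C$ and Equation 17 holds.

Otherwise take $r'=\lfloor1/(10q)\rfloor$. The overlap is at least $0.9$. At typo rate at most $r'/(2n)$, some retained prompt token is affected with probability at most $qr'/2\le0.05$. The total error is thus at most $0.1+e^{-25}+0.05<0.45$. This is a defense with budget $N$, and $r'+1\ge csn$.

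*Large exponents.* Suppose $\ell>100$, and put $k=\lfloor\ell/25\rfloor\ge4$. Equation 18 gives $\beta_F<e^{-5k}$. Take $M=\lceil C\ell/s\rceil$, large enough for Theorem 2 with parameter $s/288$ and for $M\ge4k$. If $M>n/4$, then $sn\le C\ell\le C\log N$ and Equation 17 holds.

Otherwise, Theorem 2 gives $\beta(M)<e^{-k}$ for all admissible pairs. These pairs form a compact convex set. By Equation 3 and the minimax theorem, a single test on $M$ tokens has total error at most $e^{-k}$ on all of them. The resulting masking detector has total error at most $2e^{-k}$.

Take $r'=\lfloor\min\{k/(4q),r/2\}\rfloor$. Typos at rate at most $r'/(2n)$ are admissible. The overlap is at least $e^{-k/2}$. This is at least twice the error because $k\ge4$, and at least $1/N$ by Equation 18. We again obtain a fixed-rate masking defense with budget $N$ and $r'+1\ge csn$. This proves Equation 17. □
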